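# STABILITY OF EQUIVARIANCE CONSTRAINTS IN SHALLOW NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem (Anonymous, 2027) shows that an exactly equivariant shallow network without redundant neurons has its weights tied by a homomorphism into a gauge group. Whether approximate equivariance forces approximate weight-tying was left open. We prove that it does, for every group, every pair of representations and eight standard activations. A network of width $n$ with equivariance error $\varepsilon$, and with weights in a fixed range, lies within $K\varepsilon^\kappa$ of an exactly weight-tied network of the same width. Its neurons may be arbitrarily close to redundant. For Tanh, Sigmoid, SiLU, Softplus and Exp we obtain $\kappa=1/(2n)$ and show that this is optimal. For GELU, ELU and SELU we determine the optimal exponent up to a factor that tends to two as $n$ grows. In particular, GELU is strictly less stable than SiLU from width four on. For orthogonal representations, $K$ depends neither on the group nor on the input and output dimensions. For ReLU, the theorem is false in this generality.

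---

Networks trained on symmetric data often become nearly equivariant, but rarely exactly so. A structure theorem for equivariant networks applies to such models only if it survives small errors. We measure these errors as follows.

**Definition 0.1.** A shallow network of width $n$ with parameters $\theta=(W,b,A,C,d)$ computes

$$f_\theta(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i)+Cx+d,\qquad x\in\mathbb R^m,\quad a_i\in\mathbb R^p .$$

Here $w_i$ are the rows of $W$, $a_i$ are the columns of $A$, and $v_i=(w_i,b_i)$ are the *pre-activations*. Let $\rho_{\rm in},\rho_{\rm out}$ be representations of a group $G$ on $\mathbb R^m,\mathbb R^p$. Put $(g\cdot f)(x)=\rho_{\rm out}(g)f(\rho_{\rm in}(g)^{-1}x)$. The *defect* of $\theta$ on $S\subseteq G$ is

$$\operatorname{def}_S(\theta)=\sup_{g\in S}\|g\cdot f_\theta-f_\theta\|,$$

where $\|f\|^2=\mathbb E|f(x)|^2$ for standard Gaussian $x$. Vectors, matrices and parameters carry the Euclidean (Frobenius) norm $|\cdot|$.

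Our starting point is Theorem 2.1 of Anonymous (2027), which we call the *exact theorem*. It assumes that the network is *almost canonical*: no $a_i$ or $w_i$ vanishes, and no two pre-activations are related by the symmetry group $\Gamma_\sigma$ of the activation. It also assumes that $\sigma$ is *uncoupling*, meaning that such neurons are linearly independent modulo affine functions. If $\operatorname{def}_G(\theta)=0$, it concludes that the weights are tied by a unique homomorphism $\Psi:G\to\Gamma_\sigma\wr S_n$. That paper closes by asking for an approximate version. The difficulty is that almost canonical networks can be nearly redundant.

**Example 0.2.** Let $\sigma=\mathrm{Tanh}$, let $\mathbb Z_2$ flip the sign of $x_2$ and fix the output, and consider

$$f(x)=2r\,\sigma(x_1+rx_2)-r\,\sigma(x_1+2rx_2).$$

The terms linear in $x_2$ cancel, so the defect is $O(r^4)$. Yet the parameters must move by order $r$ before the network becomes invariant (Theorem 3.1). Averaging over the group changes the function very little, but doubles the width.

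The exact theorem builds on Agrawal & Ostrowski (2022) and Shahverdi et al. (2026), who also assume exact symmetry. Marchetti et al. (2024) recover the multiplication table of a finite group from a nearly invariant model, assuming nearly orthonormal weights and a bound on a modulus of identifiability. Berndt & Stühmer (2026) compare the defect with the distance to the space of all equivariant maps, which does not control the width. Stable recovery of weights from functions is known for restricted ReLU networks (Berner et al., 2019) and for Tanh networks at irreducible or full-rank parameters (Bioli et al., 2026; Grohs & Trödler, 2026). For analytic $\sigma$ and a fixed finitely generated matrix group, the Łojasiewicz inequality gives some Hölder bound, with an unspecified exponent that may depend on all the data.

Our analytic methods are closest to those for finite mixtures. Heinrich & Kahn (2018) and Wu & Yang (2020) obtain the exponent $1/(2n-1)$ for mixing measures with $n$ atoms. The former use linear independence of parameter derivatives, known as strong identifiability, and we adapt this idea for five activations. GELU instead behaves like a Gaussian location-scale family, where strong identifiability fails (Ho & Nguyen, 2016). There we build on the heat-flow count of sign changes by Kalai et al. (2010).

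**Table 1:** Sign groups $\Sigma$, characters $\chi$ and exponents. The bound $K\varepsilon^\kappa$ holds with $\kappa=1/(e_\sigma(2n)+1)$, and no exponent above $\kappa^*$ is possible.

| $\sigma$ | $\Sigma$ | $\chi(-1)$ | $e_\sigma(N)$ | $\kappa$ | $\kappa^*$ |
|---|---|---|---|---|---|
| Tanh, Sigmoid | $\{\pm1\}$ | $-1$ | $N-1$ | $1/(2n)$ | $1/(2n)$ |
| SiLU, Softplus | $\{\pm1\}$ | $1$ | $N-1$ | $1/(2n)$ | $1/(2n)$ |
| Exp | $\{1\}$ | | $N-1$ | $1/(2n)$ | $1/(2n)$ |
| ELU, SELU | $\{1\}$ | | $N+1/2$ | $2/(4n+3)$ | $1/n$ |
| GELU | $\{\pm1\}$ | $1$ | $4N-1$ | $1/(8n)$ | $1/\max(2n,4n-6)$ |

The argument runs as follows. We encode the neurons as a measure and show that, when a network computes a small function, every isolated set of neurons has small total weight. Applied to $f_\theta-g\cdot f_\theta$, this shows that $g$ permutes the heavy clusters of neurons. Once these permutations are fixed, weight-tying is a linear condition, which we enforce by projection. Finally, we construct networks that limit the possible exponents.

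## 1 Stable Identifiability of Shallow Neural Networks

Unless stated otherwise, $\sigma$ is an activation from Table 1. These are all the activations tabulated by Anonymous (2027) except ReLU. We outline the longer proofs in the main text and give them in full in Appendix A.

### 1.1 Networks as Measures

Each $\sigma$ differs by an affine function from a centered activation $\tilde\sigma$ with $\tilde\sigma(st)=\chi(s)\tilde\sigma(t)$ for $s\in\Sigma$ (Anonymous, 2027, Proposition 1.11). For Sigmoid one subtracts $1/2$, for GELU, SiLU and Softplus one subtracts $t/2$, and otherwise $\tilde\sigma=\sigma$.

Let $V=\mathbb R^{m+1}$ be the space of pre-activations. For Exp we absorb $e^{b_i}$ into $a_i$ and take $V=\mathbb R^m\times\{0\}$. With this convention, two pre-activations are related by $\Gamma_\sigma$ exactly when they are related by $\Sigma$.

**Definition 1.1.** The *atoms* and the *neuron measure* of $\theta$ are

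$$X_\theta=\{sv_i: s\in\Sigma,\ i\le n\},\qquad \mu_\theta=\frac1{|\Sigma|}\sum_{i=1}^n\sum_{s\in\Sigma}\chi(s)\,a_i\,\delta_{sv_i}.$$

Then $f_\theta=F_{\mu_\theta}+\ell_\theta$, where $F_\mu(x)=\int\tilde\sigma(w\cdot x+b)\,d\mu(w,b)$ and $\ell_\theta$ is affine.

Let $G$ act by $g(w,b)=(\rho_{\rm in}(g)^{-T}w,b)$, by $ga=\rho_{\rm out}(g)a$, and by $g(a\delta_v)=(ga)\delta_{gv}$. Then $F_{g\mu}=g\cdot F_\mu$.

**Definition 1.2.** A network is *tied* if $g\mu_\theta=\mu_\theta$ and $g\cdot\ell_\theta=\ell_\theta$ for all $g\in G$.

Tied networks are equivariant. If a tied network is almost canonical, then for each $g$ and $i$ there is a unique pair $(s,j)$ with $gv_i=sv_j$, and it satisfies $ga_i=\chi(s)a_j$. This defines a homomorphism $\Psi:G\to\Sigma\wr S_n$. Let $P_g$ and $Q_g$ be the monomial matrices with entries $s$ and $\chi(s)$ at $(j,i)$. Then

$$W\rho_{\rm in}(g)=P_gW,\qquad b=P_gb,\qquad AQ_g=\rho_{\rm out}(g)A,\qquad g\cdot\ell_\theta=\ell_\theta. \tag{1}$$

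These are the constraints of the exact theorem, in the form of equation (20) of Anonymous (2027).

### 1.2 Quantitative Uncoupling

**Definition 1.3.** For $R\ge1$, a network is *$R$-bounded* if $|a_i|\le R$, $|b_i|\le R$ and $1/R\le|w_i|\le R$ for all $i$. A subset $Y$ of a finite set $X\subset V$ is *$D$-isolated* if every point of $Y$ has distance at least $D$ from every point of $X\setminus Y$.

An $R$-bounded network may have equal pre-activations and zero columns. Every almost canonical network is $R$-bounded for some $R$.

**Theorem 1.4.** *Let $\theta$ be $R$-bounded of width $N$, and let $Y\subseteq X_\theta$ be $D$-isolated, with $0<D\le1$. Then*

$$|\mu_\theta(Y)|\le K\big(D+D^{-e_\sigma(N)}\|f_\theta\|\big),$$

*where $K$ depends only on $\sigma$, $N$ and $R$.*

For the first five activations, we combine a pole argument with polynomial interpolation. For ELU and SELU, we compare the analytic pieces on the two sides of a group of kinks. For GELU, we zoom in on a cluster until it splits, and then treat the parts separately. Zooming by a factor $\lambda$ costs $\lambda^{4N-1}$, while splitting costs only a constant. This keeps the exponent linear in $N$, however many scales are present.

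## 2 Approximately Equivariant Shallow Neural Networks

**Theorem 2.1.** *Let $\sigma$ and $\kappa$ be as in Table 1. Fix $n$, $R$, a group $G$ and arbitrary representations $\rho_{\rm in},\rho_{\rm out}$. There are a finite set $S\subseteq G$ and a constant $K$ with the following property. For every $R$-bounded $\theta$ of width $n$ with $\operatorname{def}_S(\theta)\le\varepsilon\le1$, there is a tied network $\theta'$ of width $n$ with*

$$|\theta-\theta'|\le K\varepsilon^\kappa. \tag{2}$$

*If $G$ is finitely generated, $S$ can be any finite generating set.*

*If both representations are orthogonal and $\operatorname{def}_G(\theta)\le\varepsilon\le1$, then (2) holds with a constant that depends only on $\sigma$, $n$ and $R$.*

The proof selects a scale of order $\varepsilon^\kappa$ at which the atoms form well-separated clusters, each either heavy or negligible. Theorem 1.4 matches the heavy clusters of $\mu_\theta$ with those of $g\mu_\theta$. We then collapse each cluster to a point and solve the resulting linear constraints.

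**Corollary 2.2.** *In the setting of Theorem 2.1, let $\Delta\le1/R$. Suppose that $|a_i|\ge\Delta$ for all $i$, and that $|v_i-sv_j|\ge\Delta$ for all $i\ne j$ and $s\in\Sigma$. If $\delta=K\varepsilon^\kappa<\Delta/2$, then there is a homomorphism $\Psi:G\to\Sigma\wr S_n$ such that, for every $g\in G$,*

$$|W\rho_{\rm in}(g)-P_gW|\le(1+\|\rho_{\rm in}(g)\|_{\rm op})\delta,\qquad |b-P_gb|\le2\delta,$$

$$|AQ_g-\rho_{\rm out}(g)A|\le(1+\|\rho_{\rm out}(g)\|_{\rm op})\delta .$$

*Proof.* The network $\theta'$ is almost canonical, so it satisfies (1). Apply the triangle inequality. □

At $\varepsilon=0$ we have $\theta'=\theta$. Theorem 2.1 therefore contains the exact theorem for these eight activations, with no restriction on the group or the representations.

**Remark 2.3.** For orthogonal representations, a network within $L^2$ distance $\varepsilon/2$ of an equivariant target has $\operatorname{def}_G\le\varepsilon$. Thus an $R$-bounded network that fits such a target well must be nearly tied, however it was trained.

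## 3 Optimality of the Exponents

**Theorem 3.1.** *Let $\sigma$ and $\kappa^*$ be as in Table 1, and let $n\ge1$. There are an orthogonal action of $G=\mathbb Z_2$ on $\mathbb R$ or $\mathbb R^2$, a constant $c>0$, and $2$-bounded networks $\theta_r$ of width $n$, defined for all small $r>0$, with the following properties. The output is scalar with trivial action,*

$$\operatorname{def}_G(\theta_r)=O(r^{1/\kappa^*}),$$

*and every invariant network of width $n$ has parameter distance at least $cr$ from $\theta_r$.*

The GELU construction adds neurons one at a time, placing each according to a zero of a Hermite polynomial. Each new neuron gains four powers of $r$.

GELU and SiLU have the same exact constraints (1), but they differ in stability. For $n\ge4$ we have $4n-6>2n$, so the bound proved for SiLU is false for GELU.

ReLU cannot be added to Table 1, because its gauge group contains rescalings.

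**Proposition 3.2.** *For $\sigma=\mathrm{ReLU}$ and each $m\ge2$, there are representations of $\mathbb Z$ on $\mathbb R^m$ and $2$-bounded networks $\theta_r$ of width one with $\operatorname{def}_S(\theta_r)=O(r^m)$ for every finite $S$. For small $r$, every equivariant network of width one has distance at least $r$ from $\theta_r$.*

## 4 Conclusion, Limitations, & Outlook

The weight-tying constraints of shallow networks are Hölder stable, with an exponent determined by the activation and the width alone. For all eight activations the optimal exponent has order $1/n$, and for five of them it equals $1/(2n)$.

The precise exponents for GELU, ELU and SELU remain open. Our constants come partly from compactness, so we do not know how they grow with $n$ and $R$. We assume Gaussian inputs, and our repair may change the skip connection, so it need not preserve $C=0$. It would also be interesting to find the optimal exponents for deep networks.

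## A Proofs

The constants $K$ and $c$ are positive and may change from line to line. Sections A.1–A.4 prove Theorem 1.4, and their constants depend only on $\sigma,N,R$ unless indicated.

### A.1 Common Reductions

Write $f=f_\theta$, $\mu=\mu_\theta$ and $\varepsilon=\|f\|$. Taking the inner product with a unit vector in the direction of $\mu(Y)$ reduces the theorem to $p=1$. Taking the conditional expectation given the projection of $x$ onto $\operatorname{span}(w_i)$ reduces it to $m\le N$. Neither step increases $\|f\|$.

Given at most $4N^2$ vectors $y\in\mathbb R^m$, there is a unit vector $u$ with $|u\cdot y|\ge c|y|$ for all of them. Indeed, for small $c$ the excluded bands cannot cover the sphere. We call such a $u$ *good* for these vectors.

The *$r$-blocks* of a family of at most $N$ points are the classes of the equivalence relation generated by having distance at most $r$. Each block has diameter at most $Nr$, and distinct blocks are more than $r$ apart.

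For ELU and GELU we will partition the neurons into sets $J$ such that, after sign changes from $\Sigma$,

$$\operatorname{diam}\{v_i:i\in J\}<D,\qquad \Big|\sum_{i\in J}a_i\Big|\le K\big(D+\varepsilon D^{-e_\sigma(N)}\big). \tag{3}$$

This suffices, because each set $\{sv_i:i\in J\}$ is then contained in $Y$ or disjoint from it.

### A.2 Tanh, Sigmoid, SiLU, Softplus and Exp

The first lemma extends the pole argument of Albertini et al. (1993) to derivatives in the parameters.

**Lemma A.1.** *Let $\nu$ be a distribution on $V$ with finite support in $\{w\ne0\}$. Suppose that $\langle\nu,\psi(s\,\cdot)\rangle=\chi(s)\langle\nu,\psi\rangle$ for all smooth $\psi$ and all $s\in\Sigma$. If $F_\nu$ is affine, then $\nu=0$.*

*Proof.* The distribution $\nu$ is a combination of derivatives of point masses at points $z=(w_z,b_z)$. For Exp, $F_\nu=\sum_zp_z(x)e^{w_z\cdot x}$, with distinct nonzero $w_z$ and polynomials $p_z$ that determine $\nu$. The claim is then the linear independence of exponential monomials.

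For the other activations, $z$ and $-z$ contribute equally. Hence

$$F_\nu(x)=\sum_z\sum_{k\ge0}p_{z,k}(x)\,\tilde\sigma^{(k)}(w_z\cdot x+b_z),$$

with one $z$ from each pair and $\deg p_{z,k}\le k$. Suppose that $\nu\ne0$, so that some $p_{z,k}\neq0$. Restrict to a generic line $x=ty$. The nonzero polynomials stay nonzero. We can choose the representatives so that $\omega_z=w_z\cdot y>0$, and the pairs $(\omega_z,b_z)$ are distinct.

The function $\tilde\sigma'$ is meromorphic, with poles exactly at the odd multiples of $\mathrm i\tau$. Here $\tau=\pi/2$ for Tanh and $\tau=\pi$ otherwise. Since $p_{z,0}$ is constant, the $t$-derivative of the displayed sum is meromorphic. By hypothesis it is constant.

Among the $z$ that contribute, choose one with $\omega_z$ maximal, and then choose $k$ maximal with $p_{z,k}\ne0$. For an odd prime $l$, put $t_l=(\mathrm i\tau l-b_z)/\omega_z$. The terms belonging to $z$ have a pole at $t_l$ unless $p_{z,k}(t_ly)=0$, which happens for only finitely many $l$.

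Another $z'$ can produce a pole there only if $l\omega_{z'}/\omega_z$ is an integer and $b_{z'}=b_z\omega_{z'}/\omega_z$. As $z'\ne z$, this forces $\omega_{z'}/\omega_z$ to be a fraction in $(0,1)$ with denominator $l$. So each $z'$ excludes at most one prime. Some pole therefore survives, a contradiction. □

**Lemma A.2.** *Fix a closed ball containing all $R$-bounded pre-activations in its interior. For $\psi$ of class $C^{N-1}$ on this ball, $|\int\psi\,d\mu|\le K\|\psi\|_{C^{N-1}}\|f\|$.*

*Proof.* Suppose not. By rescaling the outputs, we obtain networks with $\|f_j\|\to0$ whose measures $\mu_j$ have norm one in $(C^{N-1})^*$. Pass to a subsequence along which the atoms converge to a finite set $Z$ and $\mu_j\to\nu$ in the weak-* topology. Then $\nu$ is supported on $Z$.

On every ball of inputs, $F_{\mu_j}\to F_\nu$ pointwise and boundedly. Since $f_j-F_{\mu_j}$ is affine and $\|f_j\|\to0$, the function $F_\nu$ is affine. Lemma A.1 gives $\nu=0$.

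Choose $\psi_j$ of norm at most one with $\int\psi_j\,d\mu_j\ge1/2$. At most $N$ atoms of $\mu_j$ approach any given $z\in Z$, because $z\neq-z$. We use Kergin interpolation (Kergin, 1980; Micchelli, 1980): given at most $N$ points in a fixed ball, a $C^{N-1}$ function agrees at these points with a polynomial of degree at most $N-1$, whose coefficients are bounded by $K\|\psi\|_{C^{N-1}}$ uniformly in the points.

Let $q_{j,z}$ be this polynomial for $\psi_j$ and the atoms approaching $z$. Let $\zeta_z$ be smooth cutoffs with disjoint supports, each equal to one near $z$. For large $j$,

$$\int\psi_j\,d\mu_j=\sum_{z\in Z}\int\zeta_zq_{j,z}\,d\mu_j .$$

The integrands on the right lie in a bounded subset of a fixed finite-dimensional space, and $\mu_j\to0$ weak-*. The right side therefore tends to zero, a contradiction. □

Now mollify the indicator of the $D/2$-neighbourhood of $Y$ at scale $D/4$. The result equals one on $Y$, vanishes on the other atoms, and has $C^{N-1}$ norm at most $KD^{1-N}$. Lemma A.2 gives Theorem 1.4 for these activations.

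### A.3 ELU and SELU

ELU equals $t$ for $t>0$ and $\lambda(e^t-1)$ otherwise, with $\lambda\ne0$. SELU is a nonzero multiple of it, so it suffices to treat ELU.

Choose $u$ good for all $w_i$ and $w_i-w_j$. On the line $x_0+tu$ with $|x_0|\le1$, neuron $i$ has pre-activation $\omega_i(t-k_i)$, where $\omega_i=w_i\cdot u$ and $b_i=-\omega_ik_i-w_i\cdot x_0$. Hence

$$c\le|\omega_i|\le K,\qquad |k_i|\le K,\qquad |v_i-v_j|\le K(|\omega_i-\omega_j|+|k_i-k_j|). \tag{4}$$

Fix a bounded interval $I$ that contains all possible $k_i$ with margin one. By Fubini's theorem we can choose $x_0$ so that the restriction of $f$ has $L^2(I)$ norm at most $K\varepsilon$.

We need one fact about exponential sums. Let $y$ solve $\prod_{j=1}^{q}(\partial-\lambda_j)y=0$ with bounded real $\lambda_j$, and let $I'\subseteq I$ be an interval of length $r\le1$. Then, for each fixed $l$,

$$\sup_I|y^{(l)}|\le Kr^{1/2-q}\|y\|_{L^2(I')}. \tag{5}$$

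To see this, rescale $I'$ to $[0,1]$. The Gram matrix of the fundamental solutions is positive definite and continuous in the coefficients of the equation. So $r^j|y^{(j)}|\le Kr^{-1/2}\|y\|_{L^2(I')}$ at an endpoint of $I'$, for all $j<q$. The differential equation then gives (5).

Put $r=cD$ with $c$ small. Consider an $r$-block $J_0$ of the kinks $k_i$, containing $N_0$ neurons. Let $y_-$ and $y_+$ be the analytic expressions of $f$ immediately to its left and right. Each is valid on an interval of length $r$. Let $y_{-\infty}$ and $y_{+\infty}$ be the expressions to the left and right of all kinks.

By (5) on unit intervals, $y_{\pm\infty}$ and their derivatives are $O(\varepsilon)$ on $I$. Each difference $y_\pm-y_{\pm\infty}$ is an affine function plus at most $N-N_0$ exponentials. Applying (5) with $q\le N-N_0+2$ shows that the derivatives of $y_+-y_-$ are $O(\varepsilon r^{N_0-N-3/2})$. On the other hand,

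$$(y_+-y_-)^{(l+2)}(0)=\sum_{i\in J_0}c_i\omega_i^l,\qquad c_i=-\lambda\operatorname{sign}(\omega_i)\,\omega_i^2e^{-\omega_ik_i}a_i .$$

Split $J_0$ into $r$-blocks $J$ according to the values $\omega_i$. Newton interpolation of a smooth cutoff gives a polynomial of degree less than $N_0$, with coefficients $O(r^{1-N_0})$, that equals one at $\omega_i$ for $i\in J$ and zero at $\omega_i$ for $i\in J_0\setminus J$. Thus

$$\Big|\sum_{i\in J}c_i\Big|\le K\varepsilon r^{-N-1/2}.$$

The factor multiplying $a_i$ in $c_i$ is bounded away from zero and varies by $O(r)$ on $J$. Together with (4), this proves (3). □

### A.4 GELU

Put $M=4N-1$. We study sums of at most $N$ terms

$$E(\xi)=\sum_ip_i(\xi)\,e^{\alpha_i\xi+\beta_i\xi^2/2},\qquad [E]=\max_{k\le M}|E^{(k)}(0)|,$$

where the $p_i$ are real polynomials of degree at most two and the *nodes* $(\alpha_i,\beta_i)$ lie in $[-L,L]^2$. Constants in the next two lemmas depend on $N$ and $L$.

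Multiplying $E$ by $e^{\alpha\xi+\beta\xi^2/2}$, with $\alpha,\beta$ bounded, translates the nodes and changes $[E]$ by a bounded factor. For $0<\varrho\le1$, the function $E(\xi/\varrho)$ has nodes $(\alpha_i/\varrho,\beta_i/\varrho^2)$, and

$$[E]\le[E(\cdot/\varrho)]\le\varrho^{-M}[E]. \tag{6}$$

**Lemma A.3.** *For every $k$ there is $K_k$ with $|E^{(k)}(0)|\le K_k[E]$.*

*Proof.* Translate and reorder so that $\beta_1\ge\beta_2\ge\dots\ge1$. Let $\varphi_\beta$ be the centered Gaussian density of variance $\beta$. Then $E^{(k)}(0)=\int t^kT(t)\,dt$, where

$$T(t)=\sum_ip_i(-\partial)\varphi_{\beta_i}(t-\alpha_i).$$

We first find a nonzero polynomial $P$ of degree at most $M$ with $PT\ge0$. Build $T$ by alternately adding $p_i(-\partial)\delta_{\alpha_i}$ and convolving with a Gaussian of variance $\beta_i-\beta_{i+1}$, where the value following the last $\beta_i$ is zero. For the current distribution $T'$, we maintain a nonzero polynomial $P$, with only real roots, such that $PT'$ is a nonnegative measure.

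For the first term take $P=(t-\alpha_1)^3$. When term $i$ is added, multiply $P$ by $(t-\alpha_i)^4$, which annihilates that term.

Convolution with $\varphi_\beta$, $\beta>0$, requires no increase in degree. Indeed, $(T'*\varphi_\beta)(\beta y)$ is a positive function times

$$H(y)=\langle T',e^{ty-t^2/(2\beta)}\rangle ,$$

and $P(\partial)H$ is either everywhere positive or identically zero. If $H\equiv0$, keep $P$. Otherwise, apply the linear factors of $P(\partial)$ to $H$ one at a time and stop at the last nonzero function. That function has no real zeros, since it is a nonzero multiple of a positive function or of an exponential. By Rolle's theorem, each factor lowers the number of real zeros by at most one. Hence $H$ has at most $\deg P$ real zeros. Take the new $P$ to have simple roots at the sign changes of $T'*\varphi_\beta$, and the appropriate sign. The final degree is at most $3+4(N-1)=M$.

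Next, $E^{(k)}(0)$ is a linear form in the coefficients of the $p_i$, and its coefficients are polynomials in the nodes. By Hilbert's basis theorem, the module generated by these forms is generated by those with $k\le M'$, for some $M'\ge M$. Therefore

$$|E^{(k)}(0)|\le K_k\max_{l\le M'}|E^{(l)}(0)|.$$

It remains to bound this maximum by $K[E]$. If this fails, there is a sequence for which the maximum is one and $[E]\to0$. Along a subsequence, the functions $T$ converge to a nonzero linear functional $\mathcal T$ on polynomials, which vanishes in degrees at most $M$. We may also assume that the normalized polynomials $P$ converge to some $P_\infty\ne0$.

Then $\mathcal T(P_\infty Q^2)\ge0$ for every real polynomial $Q$, and $\mathcal T(P_\infty)=0$. The Cauchy–Schwarz inequality gives $\mathcal T(P_\infty Q)=0$ for all $Q$. Division with remainder by $P_\infty$ now gives $\mathcal T=0$, a contradiction. □

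Define the distance between two nodes as $\max(|\alpha-\alpha'|,|\beta-\beta'|^{1/2})$. The substitution in (6) multiplies all distances by $1/\varrho$.

**Lemma A.4.** *Let $0<r\le1$. Suppose that the nodes indexed by $J$ have distance at least $r$ from all other nodes, and let $E_J$ be the corresponding partial sum. Then $[E_J]\le Kr^{-M}[E]$.*

*Proof.* Keep $M$ fixed and induct on the number of terms, for all $L$ simultaneously. We may assume that $J$ and its complement are nonempty.

Suppose that the nodes have diameter $\varrho<1$, so that $r\le\varrho$. Translate one node to the origin and substitute $\xi/\varrho$. By (6), the bound $K(r/\varrho)^{-M}$ for the new sum implies the bound $Kr^{-M}$ for the old one. It therefore suffices to treat diameter at least one.

Suppose that the claim fails along a sequence. We may assume that $J$ is fixed and that the nodes converge. There are at least two distinct limits $z=(\alpha_z,\beta_z)$. Grouping terms by their limit gives $E=\sum_zE_z$, where each $E_z$ has fewer terms than $E$. By induction, $r^M[E_J]\le K\max_z[E_z]$. So we can normalize to obtain $\max_z[E_z]=1$ and $[E]\to0$.

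Write $E_z=e^{\alpha\xi+\beta\xi^2/2}H_z$, where $(\alpha,\beta)$ is one of its nodes. The nodes of $H_z$ lie within distance $\varrho$ of the origin, for some positive $\varrho\to0$. Lemma A.3, applied to $H_z(\xi/\varrho)$, and (6) give

$$|H_z^{(k)}(0)|\le K_k\varrho^{k-M}[H_z].$$

Along a subsequence, the Taylor coefficients of $H_z$ therefore converge to those of a polynomial $q_z$, and the $q_z$ are not all zero. By Lemma A.3, every Taylor coefficient of $E$ tends to zero. Hence

$$\sum_zq_z(\xi)e^{\alpha_z\xi+\beta_z\xi^2/2}=0 .$$

This is impossible, since the nonzero term with lexicographically largest $(\beta_z,\alpha_z)$ dominates as $\xi\to+\infty$. □

We return to the network. For $v=(w,b)$ put $h=1+|w|^2$ and $(\bar w,\bar b)=v/\sqrt h$. Choose $u$ good for all $\bar w_i$ and $\bar w_i\pm\bar w_j$. Change signs so that $\omega_i=w_i\cdot u\ge c$.

The function

$$H(\xi)=\mathbb Ef(x+\xi u)=\mathbb E\big[f(x)e^{\xi u\cdot x-\xi^2/2}\big]$$

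satisfies $|H^{(k)}(0)|\le\sqrt{k!}\,\varepsilon$, by the Hermite expansion of the exponential. Since $\mathrm{GELU}''=\varphi_1-\varphi_1''$, we have $H''=\sum_ia_iE_{v_i}$, where

$$E_v(\xi)=\omega^2\Big(1+\frac1h-\frac{(\omega\xi+b)^2}{h^2}\Big)\varphi_h(\omega\xi+b).$$

Thus $H''$ is a sum of the type above, with $[H'']\le K\varepsilon$. Its nodes are $-(\bar\omega_i\bar b_i,\bar\omega_i^2)$, where $\bar\omega_i=\bar w_i\cdot u\ge c$.

The nodes determine $(\bar\omega_i,\bar b_i)$ in a Lipschitz manner. Since $u$ is good and $v=(\bar w,\bar b)/\sqrt{1-|\bar w|^2}$, the distance $|v_i-v_j|$ is at most $K$ times the distance between the corresponding nodes.

Let $J$ be an $r$-block of the nodes, with $r=cD$ and $c$ small. Its pre-activations have diameter less than $D$. For $j\in J$, Lemma A.4 gives

$$\Big|\sum_{i\in J}a_i\Big|\,[E_{v_j}]\le\Big[\sum_{i\in J}a_iE_{v_i}\Big]+KD\le K(\varepsilon D^{-M}+D).$$

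Finally, $E_v$ vanishes to order at most two at the origin, so $[E_{v_j}]\ge c$ by compactness. This proves (3) and completes the proof of Theorem 1.4. □

### A.5 Proof of Theorem 2.1

We treat the two statements together. In the *orthogonal case*, $S=G$ and constants depend only on $\sigma,n,R$. In the *general case*, they may also depend on $S$ and the representations.

In the general case we choose $S$ as follows. Finitely supported measures are determined by their moments, so $g\mu_\theta=\mu_\theta$ is a system of polynomial equations in $\theta$. The condition $g\cdot\ell=\ell$ is linear in the affine map $\ell$. By Hilbert's basis theorem there is a finite $S$ such that each of these conditions, if it holds on $S$, holds on $G$. Any generating set has this property too. We include the identity in $S$.

Tied networks form a closed set, so we may assume $\varepsilon>0$. In Steps 1–3 we also assume that $\varepsilon$ is below a small constant. Otherwise, set $A=0$ and go to Step 4 with $D=1$.

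Write $X=X_\theta$ and $\mu=\mu_\theta$. Let $s\in\Sigma$ act by $s$ on $V$ and by $\chi(s)$ on $\mathbb R^p$. This action fixes $X$ and $\mu$. Put $\hat S=S\times\Sigma$. Let $B\ge1$ bound the operator norms of $g^{\pm1}$ on $V$ and $\mathbb R^p$ for $g\in\hat S$. In the orthogonal case $B=1$.

For $g\in S$, the function $f_\theta-g\cdot f_\theta$ is a $BR$-bounded network of width $2n$, with atoms $X\cup gX$ and measure $\mu-g\mu$. Theorem 1.4 therefore gives $K_0$ such that

$$|(\mu-g\mu)(Y)|\le K_0D \tag{7}$$

whenever $g\in\hat S$, $\varepsilon^\kappa\le D\le1$, and $Y$ is $D$-isolated in $X\cup gX$.

**Step 1: choosing a scale.** Put $\Lambda=20B+K_0$. Consider the distances between points of $X$, together with the numbers $|\mu(Y)|$ for $Y\subseteq X$. There are at most $4n^2+4^n$ of them. So for some $D=\Lambda^j\varepsilon^\kappa$ with $0\le j\le4n^2+4^n$, none of them lies in $(D,\Lambda D]$. As $\varepsilon$ is small, $D<1/R$.

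The set $X$ now splits into *clusters* of diameter at most $D$, at mutual distance greater than $\Lambda D$. No cluster equals its negative. For a cluster $U$, let $z_U$ be the mean of its points and put $m_U=\mu(U)$. Call $U$ *heavy* if $|m_U|>\Lambda D$. All other clusters have $|m_U|\le D$.

**Step 2: matching clusters.** Fix $g\in\hat S$ and a heavy cluster $U$. If $U$ had distance at least $D$ from $gX$, then (7) would give $|m_U|\le K_0D$. Hence some cluster $U'$ has $\operatorname{dist}(U,gU')<D$.

The images of the clusters under $g$ have diameter at most $BD$ and mutual distance greater than $\Lambda D/B$. It follows that $U$ and $U'$ determine each other, and that $U\cup gU'$ is $D$-isolated. By (7),

$$|gz_{U'}-z_U|\le(B+2)D,\qquad |gm_{U'}-m_U|\le K_0D. \tag{8}$$

In particular $|m_{U'}|\geq(\Lambda-K_0)D/B>D$, so $U'$ is heavy. Thus $\pi_g(U')=U$ defines a permutation of the heavy clusters.

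**Step 3: projecting.** Collect the data of the heavy clusters in one vector $y=(z_U,m_U)_U$. Define linear maps $L_g$ by $(L_gy)_{\pi_gU}=gy_U$. By (8), $|L_gy-y|\le KD$ for $g\in\hat S$. We claim that some $y'=(z_U',m_U')_U$, fixed by all $L_g$, satisfies $|y-y'|\le KD$.

In the general case, the distance to the kernel of the linear map $y\mapsto(L_gy-y)_{g\in\hat S}$ is at most a constant times the norm of the image. There are only finitely many possible families $(\pi_g)$, so the constant can be chosen independently of $\theta$.

In the orthogonal case, (8) gives $|z_{\pi_g\pi_hU}-z_{\pi_{gh}U}|\le9D$. Means of distinct clusters are more than $18D$ apart, so $\pi_g\pi_h=\pi_{gh}$. Hence $L$ is an orthogonal representation. Take $y'$ to be the unique point of least norm in the closed convex hull of the orbit of $y$. This proves the claim.

For the remaining clusters put $z_U'=z_U$ and $m_U'=0$. Move each $v_i\in U$ to $z_U'$. For each $\Sigma$-orbit of clusters, choose one neuron whose $v_i$ lies in a cluster $U$ of that orbit, and add $|\Sigma|(m_U'-m_U)$ to $a_i$.

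The parameters have moved by at most $KD$. Since $z'_{sU}=sz'_U$ and $m'_{sU}=\chi(s)m'_U$, the new neuron measure is $\mu'=\sum_Um_U'\delta_{z_U'}$. It is invariant under $S$, and hence under $G$.

**Step 4: the affine part.** The new network computes $F_{\mu'}+\ell$, where $F_{\mu'}$ is equivariant and $\ell$ is affine. The map $(w,b)\mapsto\sigma(w\cdot x+b)$ into Gaussian $L^2$ is Lipschitz on bounded sets, with a constant independent of $m$. Therefore

$$\|g\cdot\ell-\ell\|\le\varepsilon+KD\le KD\qquad(g\in S).$$

The projection arguments of Step 3, applied to the space of affine maps, give an equivariant $\ell'$ with $\|\ell-\ell'\|\le KD$. Add $\ell'-\ell$ to $Cx+d$. Since $\|Cx+d\|^2=|C|^2+|d|^2$, this moves the parameters by at most $KD$. The resulting network is tied, and $D\le K\varepsilon^\kappa$. □

### A.6 Lower Bounds

We use Theorem 1.8 of Anonymous (2027): neurons with nonzero $w_i$ and pairwise inequivalent pre-activations are linearly independent modulo affine functions. Equivalence means equality of $w$ for Exp, proportionality for ReLU, and equality up to $\Sigma$ for the other activations.

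*Proof of Theorem 3.1.* Let $g$ generate $\mathbb Z_2$. In each construction below, $|A|\ge cr$, and the $2n$ pre-activations $v_i,gv_i$ remain pairwise inequivalent under perturbations of size $cr$. An invariant network this close must have $A'=0$, by linear independence. After decreasing $c$, this gives the distance bound. It remains to construct the networks and estimate their defects.

**Analytic activations.** Let $g$ flip $x_2$ in $\mathbb R^2$. Choose $(c_1,\dots,c_n)\neq0$ with $\sum_ic_ii^{2l-1}=0$ for $1\le l\le n-1$, and put

$$f(x)=r\sum_ic_i\,\sigma(x_1+rix_2).$$

The derivatives of $\sigma$ grow at most exponentially. Taylor's theorem therefore gives defect $O(r^{2n})$. This covers GELU as well.

**ELU and SELU.** Let $gx=-x$ on $\mathbb R$. Choose $(c_i)\ne0$ with $\sum_ic_ii^l=0$ for $0\le l\le n-2$, and put $f(x)=r\sum_ic_i\sigma((1+ri)x)$. The function $\sigma(\omega x)$ is smooth in $\omega>0$, and its derivatives in $\omega$ grow polynomially in $x$. So $\|f\|=O(r^n)$, and the defect has the same bound.

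**GELU with $n\ge3$.** Put $q=4n-7$. For variables $(c_i,y_i,u_i)_{i\le n}$, define polynomials $T_k$ and $T_k^*$, for odd $k$, by

$$\sum_kT_k\eta^k=\sum_ic_ie^{u_i\eta^2/2}\sinh(y_i\eta),\qquad \sum_kT^*_k\eta^k=\sum_ic_iu_ie^{u_i\eta^2/2}\sinh(y_i\eta).$$

*Claim.* The system

$$T_1^*=T_1=T_3=\dots=T_{q-2}=0 \tag{9}$$

has a solution at which its differential is surjective, $T_q\ne0$, and the $y_i$ are distinct and positive.

For $n=3$ take $(c_i)=(5,-4,1)$, $(y_i)=(1,2,3)$ and $u_i=0$. Then $T_5=1$. Varying the $c_i$ controls $(T_1,T_3)$ while keeping $T_1^*=0$, and varying $u_1$ changes $T_1^*$.

For the inductive step, add the triple $(\gamma L^{-q},L\zeta,-L^2)$ with $L$ large. It contributes $\gamma L^{k-q}\mathrm{He}_k(\zeta)/k!$ to $T_k$ and $-\gamma\zeta L^{3-q}$ to $T_1^*$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The new system has two further equations, which we write as $T_q=0$ and $L^{-2}T_{q+2}=0$. It is then polynomial in $1/L$. At $1/L=0$ it consists of the old system together with

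$$T_q^{\rm old}+\gamma\,\mathrm{He}_q(\zeta)/q!=0,\qquad \gamma\,\mathrm{He}_{q+2}(\zeta)=0 .$$

Let $\zeta$ be a positive zero of $\mathrm{He}_{q+2}$. It is simple, and the three-term recurrence shows that $\mathrm{He}_q(\zeta)$ and $\mathrm{He}_{q+4}(\zeta)$ are nonzero. The first equation determines $\gamma\ne0$. The differential is block triangular and surjective.

The implicit function theorem gives a nearby solution with surjective differential for all large $L$. There $T_{q+4}$ has order $L^4$, so it is nonzero, and $L\zeta$ exceeds the old $y_i$. This proves the claim.

Now let $gx=-x$ on $\mathbb R$, put $\beta_i=1+r^2u_i$, and define

$$f(x)=r\sum_ic_i\sqrt{\beta_i}\;\mathrm{GELU}\big((x-ry_i)/\sqrt{\beta_i}\big)+Cx,$$

with $C$ chosen so that $f'(0)=0$. Up to sign, the pre-activations of $f$ and $g\cdot f$ are $(1,\mp ry_i)+O(r^2)$. They therefore have the required separation.

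For $h=f-g\cdot f$, the identity $\mathrm{GELU}''=\varphi_1-\varphi_1''$ gives

$$\int h''(x)e^{\xi x}dx=2re^{\xi^2/2}Z(\xi),\qquad Z(\xi)=\sum_{k\text{ odd}}\big(r^k(T_k-T^*_{k-2})-r^{k-2}T_{k-2}\big)\xi^k,$$

where $T_{-1}=T^*_{-1}=0$. The coefficients with $k\le q$ vanish if

$$T_1=0,\qquad T_3=T_1^*,\qquad T_{k-2}=r^2(T_k-T^*_{k-2})\quad(5\le k\le q,\ k\text{ odd}).$$

At $r=0$ this system is linearly equivalent to (9). For small $r$ it therefore has solutions converging to the one in the claim.

Each remaining coefficient of $Z$ carries a factor $r^{k-2}$ with $k-2\ge q$. Fix a small $r_0$. For $r\le r_0$, use $r^{k-2}\le(r/r_0)^qr_0^{k-2}$ and the generating functions to obtain

$$|Z(\xi)|\le Kr^qe^{|\xi|^2/4}\qquad(\xi\in\mathbb C).$$

Fourier inversion along the imaginary axis gives $\sup|h''|\le Kr^{q+1}$. Since $h(0)=h'(0)=0$, the defect is $O(r^{q+1})=O(r^{4n-6})$. □

*Proof of Proposition 3.2.* Let $J$ be the shift on $\mathbb R^m$, with $Je_1=0$ and $Je_{j+1}=e_j$. Let the generator $g$ of $\mathbb Z$ act by $\rho_{\rm in}(g)=(I+J)^{-T}$ and $\rho_{\rm out}(g)=(I+J)^{-1}$. Take

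$$f(x)=a\,\mathrm{ReLU}(w\cdot x),\qquad a=w=(1,r,\dots,r^{m-1}).$$

For each fixed $k\in\mathbb Z$,

$$g^kw=(1+r)^kw+O(r^m),\qquad g^ka=(1+r)^{-k}a+O(r^m).$$

By homogeneity of ReLU, the defect on any finite set is $O(r^m)$.

An equivariant network of width one within distance $r$ has $a'\ne0$ and $w'\ne0$. By linear independence, $gw'$ must be proportional to $w'$. The only eigenvectors of $I+J$ are the multiples of $e_1$, so $|w-w'|\ge r$. □
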